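\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Indexing and Sorting without Overflow in the MapReduce Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what it costs, in the MapReduce model of Goodrich, Sitchinava and Zhang, to be certain that no reducer receives more than $M$ items. The input is a set of $N>M\ge4$ keys from a universe of size $U$, with no positions attached. If a reducer may overflow with probability $N^{-\Omega(M)}$, such an input is known to be sortable in $O(\log_M N)$ rounds for every $U$. We show that if overflow is forbidden, then indexing and sorting take $\Theta(\log_M U)$ rounds, even with randomization and unlimited communication, provided that $U\ge N^3$ and $N\ge(M+1)\lceil\log_M U\rceil^2$. Some lower bound on $N$ is needed: for fixed $N$ and $M$ we sort deterministically in $(\log U)^{1/2+o(1)}$ rounds. For sufficiently long keys, we also show that overflow probability $N^{-\Theta(M)}$ is optimal among indexing algorithms that take $O(\log_M N)$ rounds and send $N\cdot M^{O(1)}$ items per round. Finally, our method shows that a CREW PRAM with polynomially many processors needs $\Omega(\log n)$ time to compute the OR of $n$ bits, even if at most $3\lceil\log n\rceil^2$ of them are ones.
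\end{abstract}

\section{Introduction}

The \emph{MapReduce framework}~\cite{DG} routes data by key rather than by position. Goodrich, Sitchinava and Zhang~\cite{GSZ}, following Karloff {\it et al.}~\cite{KSV}, formalize it as a synchronous computation on a possibly infinite set of nodes, each of which may send and receive at most $M$ items per round. The input is a collection of items, so before any array-based algorithm can run, the items have to be numbered from $1$ to $N$. This step is called \emph{indexing}.

The indexing algorithm of~\cite{G10,GSZ} throws the items at the leaves of a large implicit tree and computes prefix sums. It takes $O(\log_M N)$ rounds, after which one can sort deterministically in the same bound~\cite{G99,GSZ}. With probability $N^{-\Omega(M)}$, however, too many items land on one leaf and a reducer crashes. Goodrich {\it et al.}~\cite[Section~4.2]{GSZ} remove the other source of crashes in their multi-search algorithm with FIFO queues, and they note that indexing is what keeps them from a Las Vegas algorithm.

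In this paper we ask how many rounds it takes to remove this last risk, or to reduce it to a prescribed level. The answer depends on a parameter that is absent from the bounds above, namely the length of the keys.

\subsection{Safe MapReduce Algorithms}

Suppose the input consists of $N$ distinct keys from $[U]=\{1,\dots,U\}$. A node \emph{overflows} if it receives more than $M$ items in one round. We call an algorithm \emph{safe} if its overflow probability is zero on every legal input. Deterministic and Las Vegas algorithms are safe.

There is an obvious safe way to index, which is to send key $x$ to leaf $x$ of an implicit tree with $U$ leaves. This takes $O(\log_M U)$ rounds and looks wasteful, since a key spends most of them climbing alone. One would like to hash the keys to a smaller range, test the hash function, and try again if it is bad. The difficulty is that the test must itself avoid overflow.

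\subsection{Lower Bounds for MapReduce and PRAM Algorithms}

The main source of unconditional round lower bounds for MapReduce is the polynomial method of Roughgarden, Vassilvitskii and Wang~\cite{RVW}: one round multiplies the degree of a computation by about the capacity of a machine. Here the variables are the $U$ bits that say which keys are present. Every function on sets of at most $N$ keys has a representation of degree at most $N$, so the degree of the problem gives nothing beyond $\log_M N$. One gets more by assuming that the capacity is respected on \emph{all} $2^U$ inputs, as Charikar, Ma and Tan~\cite{CMT} do in their treatment of promise problems. An algorithm designed for $N$ keys has no such obligation, and Section~\ref{sec:few} shows that it can profit from this freedom.

The same issue arises for exclusive-write PRAMs. Cook, Dwork and Reischuk~\cite{CDR} show that the OR of $n$ bits takes $\Omega(\log n)$ time on a CREW PRAM, which gives $\Omega(\log k)$ when at most $k$ bits are ones. In \emph{$k$-compaction}, the at most $k$ non-empty cells of an array of length $n$ must be moved to its front. For this problem Fich {\it et al.}~\cite{FKKLR} prove lower bounds of $\Omega(\log\log n)$ on an $n$-processor CREW PRAM and $\Omega(\sqrt{\log n})$ on an EREW PRAM, already for $k=2$, and MacKenzie~\cite{Mac} extends them to randomized algorithms. We know of no earlier CREW bound above $\Omega(\log k+\log\log n)$.

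\subsection{Our Contributions}

Our main result (Theorem~\ref{thm:index}) is that the obvious algorithm is optimal. If $U\ge N^3$ and $N\ge(M+1)\lceil\log_M U\rceil^2$, then safe indexing and sorting take $\Theta(\log_M U)$ rounds. The lower bound allows shared randomness, a wrong answer with probability $1/2$, items of any length, and unlimited communication and local computation. For keys of $O(\log N)$ bits, safety therefore costs only a constant factor. For long keys it is expensive. If $M=N^\epsilon$ for a constant $0<\epsilon<1$, and keys have $w$ bits with $3\log N\le w\le N^{(1-\epsilon)/3}$, then Las Vegas sorting takes $\Theta(w/\log N)$ rounds, whereas $O(1)$ rounds suffice with an exponentially small chance of overflow.

The same method applies to the OR of a sparse array of bits. It shows that the invisible funnels of~\cite{GSZ} have optimal depth for a single concurrent write by $P$ processors, even if at most $(M+1)\lceil\log_M P\rceil^2$ of them take part (Theorem~\ref{thm:or}). It also gives a tight $\Omega(\log n)$ bound for $k$-compaction on a CREW PRAM with polynomially many processors when $k\ge3\lceil\log n\rceil^2$ (Theorem~\ref{thm:crew}). For polylogarithmic $k$ in this range, this is exponentially larger than the earlier bounds.

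We next allow overflow with probability $\delta$. For algorithms that send $N\cdot M^{O(1)}$ items per round, and for $U\ge N^3$ and $\delta\le N^{-3(M+1)}$, the round complexity of indexing is
\[
\Theta\Bigl(\min\Bigl\{\log_M U,\ \frac{\log_M(1/\delta)}{M}\Bigr\}\Bigr)
\]
(Corollary~\ref{cor:tradeoff}). Thus, for long keys, the failure probability in~\cite{GSZ} is optimal within this class of algorithms, up to the constant in the exponent.

Finally, we show that the obvious algorithm is \emph{not} optimal when the keys are few and communication is unrestricted. For fixed $N>M\ge4$, safe sorting takes $(\log U)^{1/2+o(1)}$ rounds (Theorem~\ref{thm:few}). We leave open the exact complexity, under unrestricted communication, for the values of $N$ between this regime and that of the main result.

\paragraph{Roadmap.} Section~\ref{sec:model} fixes the model and gives two basic lemmas. Section~\ref{sec:safe} proves the lower bounds for safe algorithms and CREW PRAMs. Section~\ref{sec:rare} treats algorithms that overflow with small probability, and Section~\ref{sec:few} gives the algorithm for few keys.

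\section{Generic Computations on Sets of Keys}\label{sec:model}

We use the generic computations of~\cite[Section~2]{GSZ}. There is a countable set of nodes. At time $r$, node $v$ holds a multiset $A_v(r)$ of at most $M$ items, called its \emph{state}. In round $r\ge1$, each node $v$ with $A_v(r-1)\neq\emptyset$ sends at most $M$ items. These items and their destinations are an arbitrary function of $v$, $r$ and $A_v(r-1)$. The items that $v$ receives form $A_v(r)$, so a node keeps an item by sending it to itself. If some node receives more than $M$ items, the run overflows and stops, and we count it as unsuccessful. The number of rounds is $R\ge1$. The algorithm knows $N$, $M$ and $U$, and unless we say otherwise $4\le M<N\le U$. Logarithms without a base are binary.

The input is a set $X\subseteq[U]$. Every key $x\in[U]$ has its own input node, which initially holds $x$ if $x\in X$. Thus the location of an input item reveals nothing beyond its key. All other states are initially empty. In Section~\ref{sec:safe}, and only there, we strengthen the model by allowing \emph{helpers}: finitely many other nodes, including input nodes of absent keys, may start in fixed non-empty states.

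Items may be marked as output, and the output of a run is the multiset of marked items present at time $R$. In the \emph{indexing} problem the legal inputs are the sets of exactly $N$ keys, and the output must be $\{(x,\pi(x)):x\in X\}$ for some bijection $\pi:X\to[N]$. In the \emph{sorting} problem $\pi(x)$ must be the rank of $x$.

A randomized algorithm is a distribution over deterministic ones. Since there are finitely many inputs, almost every deterministic algorithm drawn from a safe randomized algorithm is safe. We let a node send nothing in any state for which its behavior is unspecified. An algorithm then has a well-defined run, up to its first overflow, on every subset of $[U]$, legal or not. The run on $\{x\}$ is the \emph{solo run} of $x$.

\subsection{Funnels and Isolated Keys}

The following is the prefix-sum algorithm of~\cite[Section~2.1]{GSZ}, with unary paths contracted. Let $g=\lfloor M/2\rfloor$. Suppose each key has chosen a leaf of an implicit $g$-ary tree with $\Lambda$ leaves, and no leaf is chosen more than $g$ times. A \emph{report} consists of a count, a leaf number and a return address.

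\begin{enumerate}
\item Bottom-up phase. Each key stays where it is and sends its leaf a report with count $1$. A node that receives one report forwards it to its parent and keeps nothing. A node that receives several keeps them, and sends its parent their total count, their least leaf number and its own address.
\item Top-down phase. The root, having no parent, sends offset $0$ to the return address of its outgoing report. A tree node that receives an offset orders its stored reports by leaf number, breaking ties by address. To each return address it sends the offset plus the counts of the earlier reports. A key that receives offset $j$ takes index $j+1$.
\end{enumerate}

\begin{lemma}\label{lem:funnel}
With $O(N)$ items sent per round, we can sort deterministically in $O(\log_M U)$ rounds. For $0<\delta<1$, we can also index in $O(\log_M N+\frac1M\log_M\frac1\delta)$ rounds with success probability at least $1-\delta$.
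\end{lemma}

\begin{proof}
The procedure numbers the keys in leaf order in $O(1+\log_M\Lambda)$ rounds. No node sends or receives more than $g+1\le M$ items, and fewer than $2N$ reports are stored. To sort, let $\Lambda=U$ and let key $x$ choose leaf $x$. To index, let $\Lambda=\lceil N^2\delta^{-1/g}\rceil$ and choose leaves independently at random. Some leaf is chosen more than $g$ times with probability at most $\binom{N}{g+1}\Lambda^{-g}\le(N^2/\Lambda)^g\le\delta$.
\end{proof}

Both of our lower bounds for indexing end with the observation that keys cannot index themselves in isolation.

\begin{lemma}\label{lem:solo}
Let $N\ge3$ and $U\ge20N^2$, and assign to each $x\in[U]$ an arbitrary multiset $\mathrm{out}(x)$ of output items. For a uniformly random $N$-subset $X$ of $[U]$, the multiset union of the $\mathrm{out}(x)$, $x\in X$, is an indexing of $X$ with probability at most $1/3$.
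\end{lemma}

\begin{proof}
Draw $x_1,\dots,x_N$ independently and uniformly. If $\mathrm{out}(x)$ contains a pair whose key is not $x$, fix one such key $y(x)$. A correct answer in which some $x_i$ is of this kind requires $y(x_i)$ to be drawn too, which has probability at most $N^2/U\le1/20$. In any other correct answer, each $\mathrm{out}(x_i)$ is a single pair $(x_i,j)$ and every $j\in[N]$ occurs. If $p_j$ is the fraction of keys $x$ with $\mathrm{out}(x)=\{(x,j)\}$, this has probability $N!\prod_jp_j\le N!/N^N\le2/9$. The draws are distinct with probability at least $39/40$, and $(1/20+2/9)\cdot40/39<1/3$.
\end{proof}

\section{Algorithms That Never Overflow}\label{sec:safe}

We maintain a large set of keys on which every state is a low-degree polynomial. While the degree is below about $N/M$, safety on inputs of size $N$ forces safety on all subsets of this set. The polynomials are then bounded on the whole Boolean cube, and so they have few monomials of each size. Passing to a random subset of the keys removes the large monomials and brings the degree back down. In this way we can go on for far more than $\log_M N$ rounds, at the price of a factor $M^{O(1)}$ in the number of keys per round.

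Alternating computation steps with restrictions is a classical scheme (e.g., see~\cite{BH}), and setting variables to zero is a known way to lower the degree of a sparse polynomial (e.g., see~\cite{CT}). What we have to show is that safety supplies the sparsity.

\subsection{Tame Sets of Keys}\label{sec:tame}

Fix a deterministic $R$-round algorithm, possibly with helpers, that overflows on no $N$-subset of $[U]$. We say it has \emph{spread} at most $K\ge1$ if the following holds for all $r\le R$, $X\subseteq[U]$ and $x\in[U]$: if the runs on $X$ and $X\cup\{x\}$ both reach time $r$ without overflow, then their states at time $r$ differ in at most $K$ nodes. A node whose state differs sends to at most $2M$ nodes in the two runs together, so we may always take $K=(2M)^R$. In this subsection we use only $M\ge2$, the bound on received items, and the spread. Nodes may send any finite number of items.

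We identify the subsets of a set $Y\subseteq[U]$ with the points of $\{0,1\}^Y$. Every real function on these subsets is a unique multilinear polynomial. Its \emph{monomials} are the sets $S\subseteq Y$ for which $\prod_{y\in S}z_y$ has a nonzero coefficient. Restricting the function to the subsets of $Y'\subseteq Y$ keeps exactly the monomials contained in $Y'$. We use the theorem of Nisan and Szegedy~\cite{NS} that a $\{0,1\}$-valued function of degree $d$ has at most $2d^2$ sensitive coordinates at any point.

Call $Y$ \emph{$(r,d)$-tame} if no subset of $Y$, of any size, overflows in the first $r$ rounds, and every indicator
\[
I_{v,\sigma}(X)=[\,A_v(r)=\sigma\text{ in the run on }X\,],\qquad X\subseteq Y,
\]
has degree at most $d$. Only finitely many of these indicators are non-constant. Every set is $(0,1)$-tame.

The degree calculation in the next lemma follows the idea of~\cite{RVW}. The threshold $(M+1)d$ is the one that Filmus~\cite{Fil} finds for $\{0,\dots,M\}$-valued functions of degree $d$ on a slice to be juntas.

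\begin{lemma}\label{lem:step}
If $Y$ is $(r,d)$-tame, $r<R$, $(M+1)d\le N$ and $|Y|\ge3N^2$, then $Y$ is $(r+1,Md)$-tame.
\end{lemma}

\begin{proof}
Suppose a node $v$ overflows in round $r+1$ of the run on some $X_0\subseteq Y$. Choose at most $M+1$ nodes that together send $v$ more than $M$ items. Let $J$ be the product of the indicators of their time-$r$ states in this run. Then $J$ is a nonzero $\{0,1\}$-valued function of degree at most $N$, and every $X$ with $J(X)=1$ overflows.

A minimal set $S$ with $J(S)=1$ is a monomial of $J$, so $|S|\le N$. As long as $|S|<N$, more than $2N^2$ keys of $Y$ lie outside $S$. One of them is not sensitive, and we can add it to $S$ while keeping $J(S)=1$. We arrive at an $N$-set that overflows, a contradiction. Hence no subset of $Y$ overflows in round $r+1$.

Now fix $v$. Let $c_a(X)$ be the number of copies of item $a$ that $v$ receives in round $r+1$, and let $c=\sum_ac_a$. These functions are linear combinations of time-$r$ indicators, so they have degree at most $d$. We have just shown that $c\le M$ everywhere. If $\sigma$ has $s$ items, with multiplicities $\sigma_a$, then
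\[
[\,A_v(r+1)=\sigma\,]=\prod_{a:\,\sigma_a>0}\binom{c_a}{\sigma_a}\cdot\prod_{i=s+1}^{M}\frac{c-i}{s-i}.
\]
Indeed, the first product vanishes unless the state contains $\sigma$, the second vanishes if the state has more than $s$ items, and both equal $1$ when the state is $\sigma$. The right side has degree at most $sd+(M-s)d=Md$.
\end{proof}

We need a bound on the coefficients of a bounded polynomial that does not depend on the number of variables. It is proved in Appendix~\ref{app:coeff}.

\begin{lemma}\label{lem:coeff}
Let $G=\sum_SG_S\prod_{y\in S}z_y$ have degree at most $D\ge1$, and suppose $|G|\le K$ on the Boolean cube. Then $\sum_{|S|=i}G_S^2\le2K^2(32D^2)^i$ for every $i\ge0$.
\end{lemma}

An \emph{interaction} of an $(r,D)$-tame set is a non-empty monomial of one of its indicators $I_{v,\sigma}$.

\begin{lemma}\label{lem:thin}
Let $Y\subseteq Z$, where $Y$ is $(r,D)$-tame and $r\le R$. Let $Z'$ be a uniformly random subset of $Z$ of size $|Z|/q$, where $q\ge64D^2$. For every integer $d\ge1$, the expected number of interactions of $Y$ that have more than $d$ keys and lie in $Z'$ is at most $8K^2|Z'|(32D^2/q)^d$.
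\end{lemma}

\begin{proof}
Let $F$ be the sum of a uniformly random subfamily of the non-constant indicators $I_{v,\sigma}$. Its coefficients are integers, and each interaction is a monomial of $F$ with probability at least $1/2$.

On any input, each node contributes $0$ or $1$ to $F$, according to its state. Hence, for $x\in Y$, the function $G(X)=F(X\cup\{x\})-F(X)$ on the subsets of $Y\setminus\{x\}$ satisfies $|G|\le K$. Its coefficient of $S$ is the coefficient of $S\cup\{x\}$ in $F$. By Lemma~\ref{lem:coeff}, at most $2K^2(32D^2)^i$ monomials of $F$ of size $i+1$ contain $x$. So $Y$ has at most $4|Z|K^2(32D^2)^i$ interactions of size $i+1$. Each lies in $Z'$ with probability at most $q^{-(i+1)}$. Summing over $i\ge d$ gives a geometric series of ratio at most $1/2$, and the bound follows.
\end{proof}

We now divide the computation into phases of $t$ rounds and thin the keys after each phase. Choose integers $d,t\ge1$ and define $L$ and $q$ so that
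\begin{equation}\label{eq:param}
(M+1)\,d\,M^{t-1}\le N,\qquad L=\lceil R/t\rceil,\qquad q=\bigl\lceil 64\,d^2M^{2t}\,(160NL^2K^2)^{1/d}\bigr\rceil .
\end{equation}

\begin{lemma}\label{lem:main}
Assume~\eqref{eq:param}, and let $m\ge6N^2$ be an integer with $mq^L\le U$. There are random sets $Y\subseteq Z$ such that $Z$ is a uniformly random $m$-subset of $[U]$, $Y$ is empty or $(R,d)$-tame, and $\mathbf E|Z\setminus Y|\le m/(20N)$.
\end{lemma}

\begin{proof}
Put $\eta=1/(20NL^2)$ and $r_i=\min\{it,R\}$. Draw a chain $[U]\supseteq Z_0\supseteq\dots\supseteq Z_L=Z$, where $Z_i$ is a uniformly random subset of its predecessor of size $mq^{L-i}$. Let $Y_0=Z_0$. We construct $(r_i,d)$-tame sets $Y_i\subseteq Z_i$ until the construction aborts.

Phase $i$ aborts if $|Y_{i-1}|<|Z_{i-1}|/2$, in which case we put $Y_j=Y_{i-1}\cap Z_j$ for all $j\ge i$. Otherwise $|Y_{i-1}|\ge3N^2$, and at most $t$ applications of Lemma~\ref{lem:step} show that $Y_{i-1}$ is $(r_i,dM^t)$-tame. Obtain $Y_i$ from $Y_{i-1}\cap Z_i$ by deleting one key from each interaction in it that has more than $d$ keys. Then $Y_i$ is $(r_i,d)$-tame. By Lemma~\ref{lem:thin} and the choice of $q$, the expected number of deletions is at most $\eta|Z_i|$.

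Sampling preserves the expected fraction of missing keys, so $\mathbf E|Z_i\setminus Y_i|\le i\eta|Z_i|$ for all $i$. By Markov's inequality, the construction aborts with probability at most $\sum_{i<L}2i\eta=L(L-1)\eta$. Let $Y=\emptyset$ if it aborts, and $Y=Y_L$ otherwise. Then $\mathbf E|Z\setminus Y|\le L^2\eta m=m/(20N)$.
\end{proof}

\subsection{Indexing and Sorting}

For MapReduce algorithms we use the following parameters. Let $u=\log_MU$ and suppose $R\le u$. Put
\[
d=\lceil u\rceil,\qquad t=\lceil\log_Md\rceil,\qquad K=(2M)^R .
\]
Since $M^{t-1}<d\le M^t$, the first condition in~\eqref{eq:param} holds whenever $N\ge(M+1)d^2$. Moreover $160NL^2K^2\le M^{O(u)}$, so its $d$-th root is $M^{O(1)}$. Therefore
\begin{equation}\label{eq:cost}
q\le M^{O(t)}\qquad\text{and}\qquad q^L\le M^{O(R+t)},
\end{equation}
with absolute constants.

\begin{theorem}\label{thm:index}
Let $U\ge N^3$ and $N\ge(M+1)\lceil\log_MU\rceil^2$. Every safe randomized algorithm, even with helpers, that indexes a uniformly random $N$-subset of $[U]$ with probability at least $1/2$ takes $\Omega(\log_MU)$ rounds. Hence safe indexing and sorting have round complexity $\Theta(\log_MU)$.
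\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:funnel}. For the lower bound, fix the random choices so as to get a safe deterministic algorithm with success probability at least $1/2$. We may assume $R\le u$. Let $m=5120N^2K^2d^2$, and suppose that $mq^L\le U$.

Take $Y\subseteq Z$ from Lemma~\ref{lem:main}, and let $X$ be a uniformly random $N$-subset of $Z$. Then $X$ is a uniformly random $N$-subset of $[U]$, and $X\not\subseteq Y$ with probability at most $1/20$. By Lemma~\ref{lem:thin}, $X$ contains an interaction of $Y$ with more than one key with probability at most $8K^2N\cdot32d^2N/m=1/20$. So $X$ is $(R,1)$-tame with probability at least $9/10$.

Suppose $X$ is $(R,1)$-tame. A $\{0,1\}$-valued function of degree at most $1$ is a constant, a variable or a negated variable, and the indicators of one node sum to $1$. Hence, on the subsets of $X$, the final state of each node depends on at most one key. Let $\mathrm{out}_0$ be the output of the run on $\emptyset$. For $x\in[U]$, let $\mathrm{out}(x)$ consist of those output items of the solo run of $x$ that are held by nodes whose final state differs from the run on $\emptyset$. (Take these multisets to be empty if a run involved overflows.) The output on $X$ is the union of the $\mathrm{out}(x)$, $x\in X$, together with all but at most $NKM$ items of $\mathrm{out}_0$.

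If this output is correct for even one such $X$, then $|\mathrm{out}_0|\le N+NKM\le NK^2$. In that case a random $X$ contains a key named in $\mathrm{out}_0$ with probability at most $N^2K^2/U<1/100$. If $X$ contains no such key, a correct output includes nothing from $\mathrm{out}_0$, and Lemma~\ref{lem:solo} applies. The success probability is thus at most $1/10+1/100+1/3<1/2$, a contradiction.

Consequently $U<mq^L\le N^2M^{O(R+t)}$ by~\eqref{eq:cost}. As $N^2\le U^{2/3}$, we get $u=O(R+t)$. Since $t=O(\log u)$ and $R\ge1$, this gives $R=\Omega(u)$.
\end{proof}

\paragraph{Applications.} A Las Vegas algorithm that is stopped after twice its expected number of rounds is safe and succeeds with probability at least $1/2$. So Theorem~\ref{thm:index} bounds the expected round complexity of Las Vegas indexing.

The FIFO framework of~\cite[Section~4.2]{GSZ} limits the number of nodes that send to a given node, and lets excess items wait in a buffer. Our items have unbounded length, so we can pack a buffer into one item, and likewise everything that one node sends to another in a round. Hence the theorem holds in that framework too, with $M+1$ in place of $M$. This explains why random indexing could not be made to fit it.

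\subsection{Sparse OR and PRAM Simulation}

In the \emph{sparse OR} problem, the legal inputs are all sets $X\subseteq[U]$ with $|X|\le N$, and the final state of a designated node must tell whether $X$ is empty. Since helpers are allowed, this covers the usual setting in which an indexed array of $U$ bits is given to a standing set of machines.

\begin{lemma}\label{lem:or}
In the setting of Section~\ref{sec:tame}, suppose a safe randomized algorithm of spread at most $K$ solves sparse OR in $R$ rounds, with success probability at least $2/3$ on every legal input. Then $U<20N^2q^L$ for all parameters satisfying~\eqref{eq:param}.
\end{lemma}

\begin{proof}
Suppose not. Fix the random choices and apply Lemma~\ref{lem:main} with $m=20N^2$. Call a key \emph{noticed} if the designated node ends in different states in its solo run and in the run on $\emptyset$. By the sensitivity bound, at most $2d^2\le m/10$ keys of $Y$ are noticed. So a random key of $Z$, which is uniform in $[U]$, is noticed with probability at most $1/10+1/20$. But the algorithm is correct on both $\emptyset$ and $\{x\}$ with probability at least $1/3$, so every key $x$ is noticed with probability at least $1/3$ over the random choices. This is a contradiction.
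\end{proof}

\begin{theorem}\label{thm:or}
If $N\ge(M+1)\lceil\log_MU\rceil^2$, then every safe randomized algorithm, even with helpers, that solves sparse OR with probability at least $2/3$ takes $\Omega(\log_MU)$ rounds.
\end{theorem}

\begin{proof}
Assume $R\le u$ and use the parameters of the previous subsection. Lowering $N$ only removes legal inputs, so we may take $N=(M+1)d^2\le M^{O(t)}$. Lemma~\ref{lem:or} and~\eqref{eq:cost} give $u=O(R+t)$, and so $R=\Omega(u)$.
\end{proof}

\paragraph{Applications.} Consider one step of a $P$-processor CRCW PRAM, in which some of the processors write $1$ to a given cell. If at most $M$ do so, one round delivers the requests. Invisible funnels~\cite[Section~3.2]{GSZ} handle any number of writers in $O(\log_MP)$ rounds. By Theorem~\ref{thm:or} with $U=P$, a safe simulation of this step needs $\Omega(\log_MP)$ rounds as soon as the number of writers can reach $(M+1)\lceil\log_MP\rceil^2$.

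\medskip
We can also simulate in the other direction. Given a CREW PRAM, create a helper node for each processor $p$, a node for each cell $c$, and a node for each pair $(c,p)$. An empty cell node stands for the value $0$, and the input cells are the input nodes. Processors and non-empty cells keep their contents throughout. One PRAM step takes three rounds.
\begin{enumerate}
\item Each non-empty cell $c$ sends its value to all nodes $(c,p)$. Each processor $p$ that reads cell $c$ sends a request to $(c,p)$.
\item Each node $(c,p)$ that holds a request sends $p$ the value it received, or $0$ if it received none.
\item Each processor updates its state and sends its write, if any, to the cell concerned. A cell prefers a written value to its old one. If it receives two writes, which cannot happen on a legal input, it takes the smaller.
\end{enumerate}

\begin{theorem}\label{thm:crew}
Let $3\le k\le n$. Suppose a randomized CREW PRAM with $n^{O(1)}$ processors computes the OR of $n$ bits in $T$ steps on all inputs with at most $k$ ones, with success probability at least $2/3$ and no write conflicts on these inputs. Then $T=\Omega(\min\{k,\log n/\log\log n\})$. If $k\ge3\lceil\log n\rceil^2$, then $T=\Omega(\log n)$. The same bounds hold for $k$-compaction.
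\end{theorem}

\begin{proof}
Assume that $n$ is large and $T\le\log n$. On legal inputs no node of the simulation receives more than two items. So it is a safe algorithm for sparse OR with $M=2$, $U=n$ and $R=3T$, in which nodes may send many items. If there are $P$ processors, then in any run at most $n+PT$ cells become non-empty. Hence $n^{O(1)}$ nodes are non-empty at any time, and the spread is $K=n^{O(1)}$.

For the first bound, apply Lemma~\ref{lem:or} with $N=\min\{k,\lfloor\log n\rfloor\}$, $d=\lfloor N/3\rfloor$ and $t=1$. Then $\log q=O(\log\log n+(\log n)/N)$ and $\log n\le O(\log\log n)+3T\log q$, which gives the claim. For the second, take $d=\lceil\log n\rceil$, $t=\lceil\log d\rceil$ and $N=3d^2$. Then $q=2^{O(t)}$, and the lemma gives $\log n=O(T+\log\log n)$. Finally, the first cell of a compacted array determines the OR.
\end{proof}

\section{Algorithms That Rarely Overflow}\label{sec:rare}

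From now on there are no helpers. We say that an algorithm has \emph{traffic} at most $\kappa\ge1$ if, in every run on a legal input, it sends at most $\kappa N$ items in each round, including a round that overflows. Every $R$-round algorithm has traffic at most $M^R$.

The next proof is an adversary argument of the kind used for exclusive-write PRAMs~\cite{FKKLR,Mac}. We follow the solo runs and show that no node can be popular among them. Otherwise $M+1$ keys that have not yet met would too often arrive there together.

\begin{theorem}\label{thm:rare}
Suppose a randomized $R$-round algorithm has traffic at most $\kappa$. Suppose that on a uniformly random $N$-subset of $[U]$ it indexes correctly with probability at least $1/2$ and overflows with probability at most $\delta\ge0$. Then
\[
W:=\min\{U,\ \delta^{-1/(M+1)}\}<60N^2(4M\kappa)^R .
\]
\end{theorem}

\begin{proof}
Suppose not, and put $\gamma_r=3(4M\kappa)^r/W$. Then $\gamma_0\ge1/U$, $\gamma_0^{M+1}\ge20\delta$, and $\gamma_r\le1/(20N^2)$ for $r\le R$. The random choices for which the overflow probability exceeds $20\delta$ have measure at most $1/20$. So we can fix a deterministic algorithm with overflow probability at most $\gamma_0^{M+1}$ and success probability at least $0.45$.

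A key is \emph{$r$-light} if, in each of the first $r$ rounds, its solo run sends at most $\kappa$ items and does not overflow. Two keys \emph{meet by time $r$} if some node is non-empty in both solo runs at the same time $s\le r$. In particular, every key meets itself. A sequence of keys is \emph{$r$-separated} if its members are $r$-light and no two of them meet by time $r$. By induction on time, the run on an $r$-separated set is the disjoint union of the solo runs up to time $r$. In round $r+1$ it therefore sends exactly the items that the solo runs send.

We prove the following for $r=0,\dots,R$.
\begin{itemize}
\item[(a)] At most $N\gamma_rU$ keys are not $r$-light.
\item[(b)] Each $r$-light key meets at most $\gamma_rU$ of the $r$-light keys by time $r$.
\end{itemize}
Both hold for $r=0$. Whenever they hold for $r$, they imply:
\begin{itemize}
\item[($*$)] If an $r$-separated sequence is extended to length $N$ by independent uniform keys, it stays $r$-separated with probability at least $1-N\cdot2N\gamma_r\ge0.9$.
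\end{itemize}

Assume (a) and (b) for some $r<R$, and draw $x_1,\dots,x_N$ independently and uniformly. The probability that they are distinct and cause an overflow is at most $\gamma_0^{M+1}$.

For a node $v$, let $S_v$ be the set of $r$-light keys whose solo runs send an item to $v$ in round $r+1$. Suppose $|S_v|>2(M+1)\gamma_rU$. By (b), the keys $x_1,\dots,x_{M+1}$ lie in $S_v$ and are $r$-separated with probability at least $((M+2)\gamma_r)^{M+1}$. By ($*$), the $N$ keys are then distinct and overflow $v$ with probability at least $0.9((M+2)\gamma_r)^{M+1}>\gamma_0^{M+1}$, which is impossible. So $|S_v|\le2(M+1)\gamma_rU$ for all $v$. An $(r+1)$-light key occupies at most $\kappa$ nodes at time $r+1$. Since $1+2(M+1)\kappa\le4M\kappa$, (b) holds for $r+1$.

An $r$-light key can fail to be $(r+1)$-light in two ways. First, its solo run may overflow in round $r+1$. If a fraction $\rho$ of all keys do so, then ($*$) gives $0.9\rho\le\gamma_0^{M+1}$, so $\rho\le2\gamma_r$. Second, its solo run may send more than $\kappa$ items in that round. At most $N\gamma_rU$ keys do so, since otherwise (b) lets us greedily choose $N$ of them that are $r$-separated, and their run would violate the traffic bound. In all, at most $(2N+2)\gamma_rU\le N\gamma_{r+1}U$ keys are not $(r+1)$-light. This proves (a) for $r+1$.

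By ($*$) with $r=R$, a random $N$-set is $R$-separated with probability at least $0.9$, and then its output is the union of the solo outputs. By Lemma~\ref{lem:solo}, the success probability is at most $0.1+1/3<0.45$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:tradeoff}
Let $U\ge N^3$ and $0\le\delta\le N^{-3(M+1)}$. Among algorithms with traffic $M^{O(1)}$, success probability at least $1/2$ and overflow probability at most $\delta$, the round complexity of indexing is $\Theta(\min\{\log_MU,\frac1M\log_M\frac1\delta\})$.
\end{corollary}

\begin{proof}
Here $W\ge N^3$, so Theorem~\ref{thm:rare} gives $W^{1/3}<60(4M\kappa)^R$, and hence $R=\Omega(\log_MW)$. The better of the two algorithms in Lemma~\ref{lem:funnel} matches this with traffic $O(1)$.
\end{proof}

\paragraph{Applications.} If $R=O(\log_MN)$ and $\kappa=M^{O(1)}$, the right side in Theorem~\ref{thm:rare} is $N^{O(1)}$. Once $U$ exceeds this quantity, we must have $\delta\ge N^{-O(M)}$, which matches the bound of~\cite{GSZ}.

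Taking $\delta=0$ and $\kappa=M^R$ instead shows that safe indexing needs $\Omega(\sqrt{\log_MU})$ rounds for all $N>M$ and $U\ge N^3$, with no restriction on communication. In particular, no Las Vegas indexing algorithm has a round bound that depends on $N$ and $M$ alone.

\section{Sorting Few Keys}\label{sec:few}

We now show that this square-root bound is nearly tight when $N$ and $M$ are fixed. Constants in this section may depend on both. As in Snir's parallel search~\cite{Snir}, we first make many copies of each key and then use them to cross a wide tree quickly. At each tree node, the copies from up to $N>M$ children have to be merged without overflow. We merge them by hashing, with different copies using different hash functions. A few of these functions are bad for the given input. Pairwise meetings, which are always safe, produce enough well-informed nodes to warn every copy that is about to use a bad one.

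\subsection{Merging Copies}

Let $a_M=3$ and $a_j=2a_{j-1}+2$ for $j>M$. Let $B=2^b$, where $b$ is a power of two. For $M\le j\le N$ we define a procedure $\textsc{Merge}(j,B)$.

Its input is a set $X\subseteq[B]$ with $|X|\le j$, represented by one \emph{token} at node $(x,c)$ for each $x\in X$ and each copy number $c\in[B^{a_j}]$. All tokens of $x$ carry the same set, called the \emph{tag} of $x$. If $X$ is non-empty, the output is one token at node $(c)$ for each $c\in[B^{a_j}]$, carrying the union of all tags. If $X$ is empty, nothing happens. Node labels are prefixed with the name of the call, so that parallel calls use disjoint nodes. Each call takes a number of rounds $\tau(j,B)$ that does not depend on $X$.

If $j=M$, each token goes directly from $(x,c)$ to $(c)$. Otherwise, if $B<N^8$, the tokens with copy number $c$ are merged along a binary tree with $B$ leaves.

In the remaining case let $H=B^{a_{j-1}+1}$, so that $H^2=B^{a_j}$ and $B^4$ divides $H$. Write copy numbers as pairs $(s,c')\in[H]^2$, and call $s$ the \emph{seed}. Identify $[B]$ with the field of $B$ elements. Assign to the seeds the $B^4$ polynomials of degree at most $3$ over this field, each equally often~\cite{WC}. Let $h_s(x)\in[\sqrt B]$ be given by the first $b/2$ bits of the value at $x$ of the polynomial of $s$. A seed is \emph{bad} if $h_s$ takes the same value on four elements of $X$. For a random seed, the values at four distinct points are independent and uniform. So the number of bad seeds is at most
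\begin{equation}\label{eq:bad}
N^4\cdot H\cdot B^{-3/2}\le H/B .
\end{equation}
Steps 1 to 4 below run separately for each $c'$, which we omit from the labels. The original tokens stay in place until Step 4.

\begin{enumerate}
\item Meet in pairs. Write each seed as $s=(y,e)$, with $y\in[B]$ and $e\in[H/B]$. If $y\ne x$, the token at $(x,s)$ sends a probe to node $(\{x,y\},e)$. This node receives two probes exactly when $x,y\in X$. It discards a single probe.
\item Learn the set. For each $x\in X$, run a call $\textsc{Merge}(j-1,B)$ on $X\setminus\{x\}$, in which $y$ has tag $\{y\}$. Copy $e$ of $y$ in this call is supplied by node $(\{x,y\},e)$. There are $H/B=B^{a_{j-1}}$ copies, as required. Each output token now determines $X$, and it is discarded unless $x=\min X$.
\item Warn. The remaining output token with number $e$ computes the list of bad seeds. If the list has an $e$-th entry $s$, the token sends the rank of $x$ in $X$ to node $(x,s)$, for each $x\in X$. It sends one message per round, and we allow $N$ rounds for this step.
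\item Hash. The token at $(x,s)$ moves to a new node $(z,s)$. Here $z$ is the rank of $x$ if the token was warned, and $z=h_s(x)$ otherwise. Tokens that arrive together are merged by uniting their tags.
\item Recurse. For each $s$, the set $X_s\subseteq[\sqrt B]$ of occupied values $z$, and their tags, do not depend on $c'$. Each element of $X_s$ has $H=(\sqrt B)^{a_j}$ copies, numbered by $c'$. Run $\textsc{Merge}(j,\sqrt B)$ on $X_s$, and let its output token $c'$ be output token $(s,c')$ of the present call.
\end{enumerate}

\begin{lemma}\label{lem:merge}
$\textsc{Merge}(j,B)$ is correct, never overflows, and takes $O((1+\log\log B)^{j-M})$ rounds.
\end{lemma}

\begin{proof}
We use induction on $j$ and $B$. The base cases are immediate. In Step 1 a pair node receives at most two items, and in Step 2 it sends at most two. Each call in Step 2 has at most $j-1$ elements. If $|X|=1$, these calls produce nothing, but then there are no bad seeds. Otherwise~\eqref{eq:bad} shows that every bad seed is handled by exactly one token in Step 3. So each token with a bad seed receives exactly one warning, and the other tokens receive none. In Step 4, tokens with a bad seed go to distinct nodes, and at most three tokens with a good seed go to any one node. Step 4 preserves the union of the tags and gives $|X_s|\le j$, so Step 5 produces the required output.

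The rounds satisfy $\tau(j,B)\le\tau(j-1,B)+\tau(j,\sqrt B)+O(1)$, with $\tau=O(1)$ in the base cases. Unrolling the second term at most $\log\log B$ times and using induction on $j$ gives the bound.
\end{proof}

\subsection{Sorting}

Write the keys in base $B=2^b$, and view them as the leaves of a $B$-ary trie of height $\lceil(\log U)/b\rceil$. A trie node is \emph{occupied} if some input key lies below it.
\begin{enumerate}
\item Each key creates $B^{a_N}$ tokens by repeated doubling.
\item Level by level from the bottom, each occupied trie node runs $\textsc{Merge}(N,B)$ on the digits of its occupied children, with each digit as its own tag. The output tokens represent this node at the next level. The node also keeps one copy of the final tag, which lists its occupied children.
\item Compute subtree sizes bottom-up and ranks top-down in the occupied part of the trie. Each node now knows its children and contacts them one at a time.
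\end{enumerate}

\begin{theorem}\label{thm:few}
For fixed $N>M\ge4$, any set of at most $N$ keys from $[U]$ can be sorted deterministically, without overflow, in $O\bigl(\sqrt{\log U}\,(\log\log U)^{(N-M)/2}\bigr)$ rounds, using items of $O(\log U)$ bits. Every safe algorithm that sorts $N$ keys with probability at least $1/2$ needs $\Omega(\sqrt{\log U})$ rounds.
\end{theorem}

\begin{proof}
Step 1 takes $O(b)$ rounds. Step 2 takes $\tau(N,B)+O(1)$ rounds per level, and Step 3 takes $O(1)$ rounds per level. Let $b$ be a power of two within a factor of two of $\sqrt{\log U}\,(\log\log U)^{(N-M)/2}$. By Lemma~\ref{lem:merge}, the total is $O(b+(\log\log U)^{N-M}(\log U)/b)=O(b)$. A tag holds at most $N$ digits. The name of a call consists of a trie node and $O(b)$ further bits, since each level of recursion lowers $j$ or halves $b$. The lower bound is Theorem~\ref{thm:rare} with $\delta=0$ and $\kappa=M^R$.
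\end{proof}

\paragraph{Applications.} Theorem~\ref{thm:few} shows that the condition on $N$ in Theorem~\ref{thm:index} cannot be weakened to $N>M$. It also shows that Corollary~\ref{cor:tradeoff} needs its bound on traffic, even when $N$ is large.

To see this, fix $M$ and a constant $j>M$, and let $N$ be arbitrary. Each key draws $\alpha\in[\Lambda]$ and $\beta\in[\lceil N^2/\delta\rceil]$ at random, where $\Lambda=\lceil N^2(2/\delta)^{1/j}\rceil$. With probability at least $1-\delta$, the values $\beta$ are distinct and at most $j$ keys share any $\alpha$. Keys with the same $\alpha$ sort their values $\beta$ by Theorem~\ref{thm:few}, in $o(\log(N/\delta))$ rounds. The pairs $(\alpha,\text{rank})$ are then distinct leaves for the funnel of Section~\ref{sec:model}, which needs only $j\Lambda$ leaves. Taking $j$ large, we get indexing with failure probability at most $\delta$ in $O_\epsilon(\log N)+\epsilon\log(1/\delta)$ rounds, for any fixed $\epsilon>0$.

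\appendix

\section{Coefficients of Bounded Polynomials}\label{app:coeff}

We prove Lemma~\ref{lem:coeff} with two standard tools. The first is Parseval's identity for a biased product measure~\cite[Chapter~8]{OD}. The second is A.~A. Markov's inequality, which is also the basis of~\cite{NS}: a real polynomial $Q$ of degree at most $k$ satisfies $\max_{[0,1]}|Q'|\le2k^2\max_{[0,1]}|Q|$.

\begin{proof}[Proof of Lemma~\ref{lem:coeff}]
Expand $G$ around the point $(p,\dots,p)$ as
\[
G(z)=\sum_SG_S(p)\prod_{y\in S}(z_y-p).
\]
Each $G_S(p)$ is a polynomial in $p$ of degree at most $D$, and $G_S(0)=G_S$. If the $z_y$ are independent bits of mean $p$, the products above are orthogonal, so
\[
\sum_S\bigl(p(1-p)\bigr)^{|S|}G_S(p)^2=\mathbf E\,G(z)^2\le K^2 .
\]
Let $Q(p)=\sum_{|S|=i}G_S(p)^2$. This is a nonnegative polynomial of degree at most $2D$. Let $\mu$ be its maximum on $[0,1]$, and let $\theta=1/(16D^2)$. On $[\theta,1-\theta]$ we have $p(1-p)\ge\theta/2$, and therefore $Q(p)\le K^2(32D^2)^i$. Every point of $[0,1]$ is within $\theta$ of this interval, and $|Q'|\le8D^2\mu$ on $[0,1]$. Hence
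\[
\mu\le K^2(32D^2)^i+8D^2\theta\mu=K^2(32D^2)^i+\mu/2 .
\]
Thus $\sum_{|S|=i}G_S^2=Q(0)\le\mu\le2K^2(32D^2)^i$.
\end{proof}

\end{document}
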